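# Competitive Neighbor Selection for Decentralized Machine Learning over Dynamic Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In NetMax, proposed by Zhou et al., each worker pulls from one neighbor at a time, and a network monitor periodically steers the pulls toward fast links. Its authors asked whether the fast links of a changing network can be fully used. We answer this question up to logarithmic factors. Suppose that there are $M$ workers, that the monitor updates the policy $r$ times during the fastest possible model transfer, and that link speeds change arbitrarily between updates. The benchmark is the best schedule of whole-model pulls chosen with knowledge of all future speeds. We give an online algorithm for exact all-reduce and for strongly convex training that is within a factor $O(M^{1/r}\log^3 M)$ of this benchmark on every network, and we prove that a factor $\Omega(M^{1/r})$ is unavoidable. Thus $\log M$ updates per transfer give a polylogarithmic loss, independent of the slowest link, the spectral gap and the number of speed changes. We also prove that local measurement cannot replace the monitor. Without it, the loss is polynomial in $M$ even if every worker knows the current speeds of its links.

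## I. Introduction

Training jobs in shared clusters and across data centers communicate over links whose speeds differ widely and vary during the job. The choice of whom to pull from can therefore determine the training time. AD-PSGD [2] chooses neighbors at random without regard to speed, and SAPS-PSGD [3] uses bandwidth measurements that it treats as static.

NetMax [1] adds a monitor that never sees a model. Every $T_s$ seconds, it collects the observed transfer times and issues new selection probabilities. These are chosen to minimize a spectral estimate of the convergence time for one update rule and for the speeds last measured. This gives no comparison with what the network could have delivered. For example, on a complete graph, the bounds in Appendices A and B of [1] imply that the estimate grows at least linearly with the time of the slowest link, under every feasible policy.

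There are two obstacles to such a comparison. First, a worker must commit its time before it knows which links will stay fast. Second, a fast link may be useless. If many workers all pull from the same few neighbors, every worker runs at full speed while most of the data never moves. A worker cannot detect this from its own measurements.

We therefore study a quantitative form of the question in [1]: *how close can online neighbor selection come to a schedule that knows all future link speeds, and how often must the monitor act to get there?* If $t_{\min}$ is the shortest possible model transfer time and is a multiple of $T_s$, the optimal competitive ratio is

$$
M^{\,T_s/t_{\min}}\quad\text{up to a factor } O(\log^3 M).
$$

The contributions are the following.

- We design PullMerge, an exact all-reduce that attains this ratio on every sequence of link speeds (Theorem 1). The same ratio follows for strongly convex training (Theorem 2).
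- We prove the lower bound $\Omega(M^{T_s/t_{\min}})$, for all-reduce with arbitrary message contents and for zero-respecting training algorithms (Theorem 3).
- We show that two features of the NetMax setting are necessary. The ratio becomes polynomial if the monitor is removed (Theorem 4), or if a sender can serve only one pull at a time (Theorem 5).

Section II defines the model, and Section III presents the algorithm. Sections IV and V state the guarantees and the lower bounds. Section VI reviews earlier work, and Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Problem Formulation

There are $M\ge3$ workers, and worker $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. Starting from $x=0$, they solve

$$
\min_x F(x)=\frac1M\sum_{i=1}^M f_i(x). \tag{1}
$$

A model $x$ is *$\varepsilon$-accurate* if $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$, where $x^*$ is the minimizer. In an *all-reduce*, each worker starts with a vector of length $d$, and every worker must obtain the sum.

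**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $M$, $d$ | number of workers, model dimension |
| $r$ | monitor periods per fastest model transfer |
| $b_{i,m}(k)$ | speed of the link from $m$ to $i$ in period $k$ |
| $p_{i,m}(k)$ | fraction of period $k$ that $i$ spends pulling from $m$ |
| $S(k)$ | number of sweeps available in periods $1,\dots,k$ |

### B. Definitions

**Speeds.** Time is divided into periods of length $T_s$, and "time $k$" means the end of period $k$. Data is measured in models, so *volume* 1 is $d$ coordinates. If pulling a model from $m$ to $i$ would take time $t_{i,m}(k)$ at the rate of period $k$, we put $b_{i,m}(k)=T_s/t_{i,m}(k)$. For an integer $r\ge1$, a *trace* is any array

$$
0\le b_{i,m}(k)\le 1/r. \tag{2}
$$

The trace is fixed before the algorithm draws its random numbers. It need not be symmetric or connected, and different periods need not be related.

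**Policy.** In period $k$, worker $i$ visits its neighbors one at a time and spends a fraction $p_{i,m}(k)$ of the period on $m$, where $\sum_m p_{i,m}(k)\le1$. It receives volume $p_{i,m}(k)b_{i,m}(k)$ from $m$, and interrupted transfers can be resumed. It learns $b_{i,m}(k)$ at the end of the period if $p_{i,m}(k)>0$.

An algorithm is *online* if the policy for period $k$ depends only on earlier speeds and on random numbers. As in the formulation of [1], pulls from a common sender do not slow each other, and the monitor exchanges only control information, whose cost is not counted. We also neglect local computation time.

**Sweeps.** A *pull* from $m$ to $i$ is an interval $I$ of periods with $\sum_{k\in I}b_{i,m}(k)\ge1$. It may convey anything that $m$ knows at the start of $I$. A *schedule* is a set of pulls in which the intervals of each receiver are disjoint. A *chain* is a sequence of pulls, each sent by the receiver of the previous one and starting after that one ends. A *sweep* is a schedule containing a chain from every worker to every other worker.

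Let $S(k)$ be the largest number of disjoint intervals within periods $1,\dots,k$ that each contain a sweep. A scheduler that knows the trace and uses pulls needs at least one sweep for an all-reduce. Two suffice, one to add along a tree and one to broadcast. Hence the number of available sweeps that an online algorithm spends per all-reduce is its competitive ratio in throughput, up to a factor of two. This clock adapts the cost measure of Bramas et al. [13].

## III. Approach

### A. Overview

PullMerge keeps the division of labor in NetMax. Workers move vectors, and the monitor handles $O(M^2)$ numbers per period, regardless of $d$. The parameters are

$$
\delta=\frac1{\ln M},\qquad \gamma=\frac1r+\delta,\qquad \zeta=M^{-\gamma-\delta}=e^{-2}M^{-1/r},
$$

$$
B=2\left\lceil \frac{9\ln M}{\zeta}\right\rceil,\qquad N=\left\lceil\frac{4B}{\delta}\right\rceil=O(M^{1/r}\log^2M).
$$

Assume $d\ge N$. The coordinates are split into $N$ blocks, each of volume at most $2/N\le\delta/(2B)$. The blocks are summed one after another.

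The algorithm aims for the following property. Whenever the benchmark could have passed a partial sum to a worker, that worker either obtains it or makes other progress by adding two partial sums.

### B. The Aggregation Algorithm

A *token* is the sum of the current block over some set of workers. The sets of the *live* tokens partition the workers. Each worker has a *buffer* of live tokens and *publishes* at most one of them. Only published tokens can be pulled. Initially, each worker stores and publishes its own block.

A worker with two or more tokens in its buffer *merges* them by adding them. The merged tokens *die*, and the monitor cancels all their copies, so no input is counted twice. The worker stores and publishes the sum, and starts a new *phase*.

### C. Communication Policy Generation

If $m\ne i$ publishes a token $y$, the monitor keeps an *offer* $(m,y)$ to worker $i$. The offer has a counter $v$, initially zero, which accumulates the speed of the link from $m$ to $i$ whether or not $i$ is downloading $y$. It also has an independent random *mark* $\theta\le1$ with

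$$
\Pr[\theta\le s]=M^{s-1}\qquad(s\le1). \tag{3}
$$

The offer is *active* if $v\ge\theta-\gamma$ and $y$ is not in the buffer of $i$. It is *complete* if $v\ge\max\{\theta,\delta\}$. In particular, every offer with $v\ge1$ is complete.

**Algorithm 1: one attempt at one block.** Initialize the tokens and offers. Then repeat the following steps in each period.

1. If some worker has more than $B$ active offers, abort and start a new attempt with fresh marks.
2. Each worker spends a fraction $1/(2M)$ of the period measuring each incoming link, and a fraction $1/(2B)$ downloading the token of each active offer.
3. Add the measured speeds to the counters. Put the token of each complete offer into the receiver's buffer.
4. For $i=1,\dots,M$ in turn, if the buffer of $i$ still holds at least two tokens, then $i$ merges them all. Delete the dead tokens and their offers everywhere, and delete all offers to $i$.
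5. A worker that publishes nothing and has an offer with $v\ge1$ publishes its token. Break ties by the smallest sender.
6. If all workers publish the same token, finish. Otherwise, create all missing offers, with zero counters and fresh marks.

Step 5 waits for $v\ge1$ even if the token arrived much earlier. This delay is needed in the analysis, because it keeps the marks of a worker from influencing the other workers until that worker merges.

### D. Extension to Other Training Methods and Networks

The sums are exact, so any method built on all-reduce, including minibatch SGD and local SGD, can use PullMerge without changing its iterates. If some speeds exceed $1/r$, the algorithm can cap them at $1/r$. The guarantees then refer to the sweeps of the capped trace.

## IV. Convergence Analysis

The main result is proved in Appendix A.

**Theorem 1 (all-reduce).** *Let $d\ge N$ and $\Lambda=\lceil\log_{3/2}M\rceil+1$. PullMerge is online, and its outputs are always correct. For every trace, every $K\ge1$ and every time $k$ with*

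$$
S(k)\ \ge\ 2KN\Lambda=O\big(K\,M^{1/r}\log^3M\big),
$$

*it completes $K$ successive all-reduces by time $k$ with probability at least $1-e^{-KN/3}$.*

For example, suppose that $r\ge\ln M$ and that every window of $D$ seconds contains a sweep. Then an all-reduce takes $O(D\log^3M)$ seconds with high probability. The algorithm does not need to know $D$.

**Assumption 1.** $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge4$.

For lower bounds on training, we use the following class, in the spirit of [10]. In a *zero-respecting* algorithm, each worker has a set of known coordinates, initially empty, that supports all its vectors. It may add the support of $\nabla f_i(x)$ for any $x$ supported on this set. It also learns a coordinate by receiving that position from a worker who knows it. The positions sent are chosen independently of the losses. Whole-model methods belong to this class, as do gradient methods run on PullMerge. Put

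$$
H=\left\lfloor\frac{\sqrt\kappa}{16}\ln\frac1{2\varepsilon}\right\rfloor,
$$

and assume that $\varepsilon$ is small enough that $H\ge1$.

**Theorem 2 (training).** *Fix any trace, and let $d\ge\max\{N,4H\}$.*

*(a) Under Assumption 1, let $K=\lceil\sqrt\kappa\ln((\kappa+1)/\varepsilon)\rceil$. If $S(k)\ge2KN\Lambda$, then accelerated gradient descent on PullMerge gives every worker an $\varepsilon$-accurate model by time $k$, with probability at least $1-e^{-KN/3}$.*

*(b) Suppose that $S(k)<H$. For every schedule, there are convex losses satisfying Assumption 1 on which no zero-respecting algorithm that communicates by this schedule has an $\varepsilon$-accurate model at time $k$.*

The proof is in Appendix B. For $\varepsilon\le1/\kappa$, the best schedule chosen with knowledge of the trace thus takes $\Theta(\sqrt\kappa\log(1/\varepsilon))$ sweeps. PullMerge is within a factor $O(M^{1/r}\log^3M)$ of it on each individual trace.

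## V. Performance Limits

We say that an algorithm *needs $s$ sweeps* for a task if there are a trace, an input and a time $k$ with $S(k)\ge\lfloor s\rfloor$ at which, with probability at least $1/2$, some worker lacks a correct answer. In the all-reduce bounds, coordinates lie in a nontrivial finite abelian group, such as machine words under modular addition, and message contents are unrestricted. PullMerge works over any such group. Throughout this section $d\ge M^3$, and for training also $d\ge4H$. The proofs are in Appendix C.

**Theorem 3 (the exponent is optimal).** *Every online algorithm needs $\Omega(M^{1/r})$ sweeps for one all-reduce. Every online zero-respecting algorithm needs $\Omega(M^{1/r}H)$ sweeps to reach accuracy $\varepsilon$ under Assumption 1.*

This bound comes from the difficulty of finding fast links, so one might hope to avoid it by letting workers react locally. Call an algorithm *locally adaptive* if each worker, before choosing its policy for a period, also sees the current speeds in its connected component of the graph of positive-speed links.

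**Theorem 4 (the monitor is necessary).** *Let $M$ be sufficiently large. For locally adaptive algorithms, Theorem 3 holds with $M^{1/r}$ replaced by*

$$
\frac1r\left(\frac{\sqrt M}{\ln M}\right)^{1/(2r)}.
$$

*If there is no monitor, so that control information travels only over positive-speed links, it holds with $M^{1/4}/\sqrt{\ln M}$ for every $r$.*

With or without local adaptation, a polylogarithmic ratio is therefore possible exactly when $r=\Omega(\log M/\log\log M)$. These are worst-case statements. They do not conflict with the experiments in [1], where speeds persist for longer than a monitor period.

**Theorem 5 (concurrent service is necessary).** *Suppose that senders also serve one neighbor at a time. That is, $\sum_i p_{i,m}(k)\le1$, and schedules have disjoint intervals for each sender. Then, for every $r$, every online algorithm needs $\Omega(\sqrt M)$ sweeps for one all-reduce, even if the monitor also sees all current speeds.*

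## VI. Related Work

**Decentralized optimization on given networks.** Gossip is usually analyzed through a spectral gap [4]. Optimal rates in these terms are known for fixed graphs [5] and time-varying graphs [6]. Recent work treats slowly varying graphs [7] and row-stochastic digraphs [8]. In the time-varying results, the communication graphs are given and their links are used concurrently. Here the algorithm must choose its links before their speeds are known.

**Heterogeneous link times.** Tyurin and Richtárik [9] and Tyurin [10] obtain near-optimal wall-clock complexities in terms of fixed delay bounds or bandwidths, with concurrent links. Sourav et al. [11] study rumor spreading with fixed latencies and non-blocking calls. Their lower bounds, like Theorem 3, hide fast links among slow ones.

**Online aggregation.** Cornejo et al. [12] prove a linear competitive lower bound for collecting tokens at few nodes of a dynamic network. Bramas et al. [13] prove impossibility results when each node may transmit only once. PullMerge can copy tokens and cancel the copies, so these results do not apply to it. We know of no earlier competitive guarantee for one-neighbor-at-a-time all-reduce under arbitrarily changing speeds.

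**Sources of the techniques.** Committing to an option with a probability exponential in its past performance is the "pick a winner" rule of Awerbuch et al. [14]. The conditioning in Lemma 2 also resembles the analysis of exponential shifts [15]. In our setting, the options are created and destroyed by the other workers, and a worker needs two different winners that are alive at the same time. Delayed publication and the charging argument of Lemma 3 handle this interaction.

Shrinking the number of fragments by merging is classical [16]. The use of popular decoys in Theorem 4 is related to lower bounds for matching with limited interaction [17]. The hard quadratic is Nesterov's [18], divided among workers as in [5].

## VII. Conclusion

The fast links of a dynamic network can be used within a polylogarithmic factor of the best schedule of pulls, provided that the monitor acts about $\log M/\log\log M$ times per model transfer. With $r$ updates per transfer, the optimal loss is $M^{1/r}$ up to a factor $O(\log^3M)$.

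The exact power of the logarithm remains open, as does the exact exponent for locally adaptive algorithms. Our benchmark moves whole models, as NetMax and AD-PSGD do. A scheduler that knows the trace and spreads small pieces over many paths can be faster, and we make no claim against it. The constants are large, and we have not evaluated the algorithm experimentally.

## References

[1] P. Zhou, Q. Lin, D. Loghin, B. C. Ooi, Y. Wu, H. Yu, "Communication-efficient decentralized machine learning over heterogeneous networks," arXiv:2009.05766, 2020.

[2] X. Lian, W. Zhang, C. Zhang, J. Liu, "Asynchronous decentralized parallel stochastic gradient descent," ICML, 2018.

[3] Z. Tang, S. Shi, X. Chu, "Communication-efficient decentralized learning with sparsification and adaptive peer selection," ICDCS, 2020.

[4] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah, "Randomized gossip algorithms," IEEE Trans. Inf. Theory, 2006.

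[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[6] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," NeurIPS, 2021.

[7] D. Dvinskikh et al., "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824, 2026.

[8] L. Liang, Y. Song, K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483, 2025.

[9] A. Tyurin, P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," NeurIPS, 2024.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] S. Sourav, P. Robinson, S. Gilbert, "Slow links, fast links, and the cost of gossip," arXiv:1611.06343, 2016.

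[12] A. Cornejo, S. Gilbert, C. Newport, "Aggregation in dynamic networks," PODC, 2012.

[13] Q. Bramas, T. Masuzawa, S. Tixeuil, "Distributed online data aggregation in dynamic graphs," arXiv:1602.01065, 2016.

[14] B. Awerbuch, Y. Azar, A. Fiat, T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," STOC, 1996.

[15] G. L. Miller, R. Peng, S. C. Xu, "Parallel graph decompositions using random shifts," SPAA, 2013.

[16] R. G. Gallager, P. A. Humblet, P. M. Spira, "A distributed algorithm for minimum-weight spanning trees," ACM TOPLAS, 1983.

[17] S. Dobzinski, N. Nisan, S. Oren, "Economic efficiency requires interaction," STOC, 2014.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] P. Erdős, A. Rényi, "On random matrices," Publ. Math. Inst. Hungar. Acad. Sci., vol. 8, 1964.

## Appendix

### A. Proof of Theorem 1

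We use three lemmas, on correctness, on the probability of an abort, and on progress.

**Lemma 1.** *The policies of Algorithm 1 are feasible, and every token put into a buffer in Step 3 has been fully received. Between periods, the following hold.*

1. *The live tokens partition the workers.*
2. *Each buffer holds at most one token. It holds the token that its worker publishes and the token of every complete offer to that worker.*
3. *Each live token is published by its creator, and a worker that publishes a token does so until the token dies.*

*Consequently, a finished attempt gives every worker the correct sum.*

*Proof.* By Step 1, a worker uses at most a fraction $(M-1)/(2M)+B/(2B)<1$ of the period.

Suppose that an offer becomes complete and its token is not yet in the buffer. Tokens leave buffers only by dying, so the offer was active in every period that began with $v\ge\theta-\gamma$. By (2), these periods include the current one, and the first of them began with either $v=0$ or $v<\theta-\gamma+1/r=\theta-\delta$. The counter is now at least $\max\{\theta,\delta\}$, so it grew by at least $\delta$ while the offer was active. The volume downloaded is at least $\delta/(2B)$, which covers the block.

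A merge replaces disjoint sets by their union, which gives (1). After worker $i$ is processed in Step 4, its buffer has at most one token, and the rest of the period can only remove it. Step 5 publishes only tokens of complete offers, and the offers created in Step 6 are not complete. This gives (2). A worker that merges includes its published token in the merge, which gives (3).

Finally, if all workers publish the same token, then by (3) it is the only live token, and by (1) it is the full sum. ∎

**Lemma 2.** *Conditioned on everything before its start, an attempt aborts with probability at most $1/6$.*

*Proof.* Steps 3–6 define a bookkeeping process that depends only on the trace and the marks. We run this process without aborts and bound the probability that some worker ever has more than $B$ active offers between periods.

There are at most $M-1$ merges. Hence there are fewer than $2M$ tokens, which we number in order of creation, and each worker has at most $M$ phases. Draw all marks in advance, indexed by the receiver, its phase, the sender and the token number. By Lemma 1(3), each mark is used at most once.

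*Removing the dependence on one worker's marks.* Fix a worker $i$ and a phase number $\varphi$. Condition on all marks except those with receiver $i$ and phase $\varphi$, which we call *free*. This determines whether the phase starts, and the state in which it starts.

From that state, define a *shadow process* that follows the same rules except that $i$ never merges. The free marks affect the bookkeeping only through the buffer of $i$. That buffer affects the remaining state only when $i$ merges, because Step 5 uses counters alone. Therefore the offers and counters of the shadow process do not depend on the free marks. Moreover, they equal the real offers and counters for as long as phase $\varphi$ lasts.

Round each counter to $\hat v=\min\{1,\delta\lfloor v/\delta\rfloor\}$. The *pattern* at a given time is the set of offers to $i$ together with their rounded counters. The shadow process creates fewer than $2M^2$ offers to $i$. Each is created once, deleted at most once, and changes its rounded counter at most $\lceil\ln M\rceil$ times. So, however long the process runs, the number of patterns is at most

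$$
1+2M^2(\ln M+3)\le3M^3 .
$$

*One pattern.* Fix a pattern. It has at most $M-1$ offers, and their marks are independent with law (3). Call an offer *near* if $\theta\le\hat v+\gamma+\delta$. Every active offer is near. Put $B_0=B/2$, so that $\zeta B_0\ge9\ln M\ge e^2$.

Let $E$ be the event that at least $B_0$ offers with $\hat v=0$ are near. Each such offer is near with probability at most $1/(\zeta M)$, so

$$
\Pr[E]\le\binom M{B_0}(\zeta M)^{-B_0}\le\Big(\frac e{\zeta B_0}\Big)^{B_0}\le e^{-B_0}\le M^{-9}.
$$

Let $z$ be a token of the pattern or the symbol "none", which gives at most $M$ choices. Consider the near offers that have $\hat v>0$ and a token other than $z$. Let $E_z$ be the event that there are at least $B_0$ of them and that none has $\theta\le\hat v$. By (3),

$$
\Pr[\theta\le\hat v\mid\text{near}]\ge M^{-\gamma-\delta}=\zeta .
$$

The marks remain independent when we condition on the set of near offers. Hence

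$$
\Pr[E_z]\le(1-\zeta)^{B_0}\le M^{-9}.
$$

*Overload implies one of these events.* Suppose that $i$ has more than $B$ active offers at some time during phase $\varphi$, and take the pattern at that time. Let $z$ be the token in the buffer of $i$ if there is one and it occurs in the pattern. Otherwise let $z$ be "none".

By Lemma 1(2), no offer with a token other than $z$ is complete. An offer with $\hat v>0$ and $\theta\le\hat v$ is complete, since then $v\ge\hat v\ge\delta$. Every active offer is near and has a token other than $z$. At least $B_0$ active offers have $\hat v=0$, or at least $B_0$ have $\hat v>0$. Thus $E$ or $E_z$ occurs.

A union bound over workers, phases, patterns and events gives

$$
M\cdot M\cdot3M^3\cdot(M+1)M^{-9}\le4M^{-3}<1/6. \qquad ∎
$$

**Lemma 3.** *Suppose that an attempt runs throughout an interval containing a sweep, with $\nu$ live tokens at its start and $\nu'$ at its end. Then $\nu'-1\le\frac23(\nu-1)$. If $\nu=1$, the attempt finishes by the end of the interval.*

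*Proof.* We first show the following property of any pull from $m$ to $i$ with interval $I$.

> (P) If $m$ publishes $y$ at the start of $I$, $y$ is live at the end of $I$, and $i$ does not merge during $I$, then $i$ publishes $y$ at the end of $I$.

Indeed, the offer $(m,y)$ to $i$ exists throughout $I$, so its counter reaches 1 and it is complete. By Lemma 1(2), $y$ is the only token in the buffer of $i$. After Step 5, worker $i$ publishes some token, which must be $y$.

If $\nu=1$, no merge is possible. Applying (P) along the chains from the creator of the token shows that every worker publishes it.

For general $\nu$, we extract a tree from the sweep. For each $m\ne1$, let $\sigma_m$ be a latest-starting pull with sender $m$ that begins a chain to worker 1. If its receiver is $i\ne1$, the rest of that chain shows that $\sigma_i$ starts after $\sigma_m$ ends. Following these pulls from any worker therefore gives a chain to worker 1.

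Let $\Delta=\nu-\nu'$. A merge of $c\ge2$ tokens lowers the count by $c-1\ge c/2$. So the interval contains at most $\Delta$ merges, and at most $2\Delta$ tokens die in it.

Consider an initial token $y$ that survives the interval, and follow the tree from its creator. By (P), one of two cases occurs.

- Worker 1 publishes $y$ at the end of the interval. This holds for at most one token.
- There is a pull $\sigma_m$ such that $m$ publishes $y$ at its start and its receiver merges during it. We charge $y$ to that merge.

Different tokens are assigned different pulls, because $m$ publishes only one token at a time. Different pulls are assigned different merges, because pulls with the same receiver have disjoint intervals. Hence at most $\Delta+1$ initial tokens survive, and $\nu\le3\Delta+1$. This is the claimed inequality. ∎

*Proof of Theorem 1.* The policy depends only on earlier speeds and on marks, so the algorithm is online. Correctness is Lemma 1.

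Fix $S(k)$ disjoint intervals that contain sweeps. By Lemma 3, an attempt has one live token after running through $\lceil\log_{3/2}M\rceil$ of them, and it finishes within one more. By induction, the $h$-th attempt has finished or aborted by the end of interval $h\Lambda$. Thus there is time for $2KN$ attempts, of which $KN$ must finish.

By Lemma 2, the number of aborts among these attempts is stochastically dominated by $\mathrm{Bin}(2KN,1/6)$. By Hoeffding's inequality, it exceeds $KN$ with probability at most $e^{-4KN/9}\le e^{-KN/3}$. ∎

### B. Proof of Theorem 2

*Part (a).* After $K$ gradient evaluations from $x=0$, Nesterov's method satisfies [18, Section 2.2]

$$
F(x^K)-F(x^*)\le\tfrac{L+\mu}2\,\|x^*\|^2e^{-K/\sqrt\kappa}.
$$

Strong convexity gives $\|x^K-x^*\|^2\le(\kappa+1)e^{-K/\sqrt\kappa}\|x^*\|^2\le\varepsilon\|x^*\|^2$. Each gradient of $F$ takes one all-reduce, so Theorem 1 applies.

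*The hard losses.* Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. With the convention $x_0=1$, define

$$
F(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\Big[\sum_{\ell=0}^{d-1}(x_\ell-x_{\ell+1})^2+(1-q)x_d^2\Big]. \tag{4}
$$

The Hessian lies between $\mu I$ and $LI$. Since $q+1/q=2+4/(\kappa-1)$, the minimizer is $x^*_\ell=q^\ell$. If $x$ is supported on the first $\ell\le d/2$ coordinates, then

$$
\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac{q^{2\ell}-q^{2d}}{1-q^{2d}}\ge\frac{q^{2\ell}}2 .
$$

For $\kappa\ge4$ we have $\ln(1/q)\le4/\sqrt\kappa$, so this ratio exceeds $\varepsilon$ when $\ell=2H-1$. Thus no model is $\varepsilon$-accurate while only the first $2H-1$ coordinates are known.

Given workers $w_0,w_1,\dots$, we form the losses as follows. Every worker receives $\frac\mu2\|x\|^2$. Worker $w_\ell$ receives $M$ times the term of (4) containing $(x_\ell-x_{\ell+1})^2$. Worker 1 receives $M$ times all unassigned terms. These losses are convex, and their average is $F$.

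Only the term of $w_\ell$ couples the first $\ell$ coordinates to the others. Hence, in a zero-respecting algorithm:

> (Z) Coordinates first become known in increasing order. For $\ell\ge1$, coordinate $\ell+1$ appears only after coordinate $\ell$ has appeared at $w_{\ell-1}$ and has traveled from there to $w_\ell$.

*Part (b).* Let $k_0=0$, and let $k_j$ be the first time at which the pulls of the given schedule within periods $k_{j-1}+1,\dots,k_j$ form a sweep. Put $k_j=\infty$ if there is no such time. Let $J$ be the largest index with $k_J\le k$. Then $J\le S(k)<H$.

For each $j\le J+1$, minimality gives a pair of distinct workers with no chain from the first to the second within periods $k_{j-1}+1,\dots,\min\{k_j-1,k\}$. Take this pair as $(w_{2j-2},w_{2j-1})$.

Suppose that coordinate $2j-1$ does not appear before time $k_{j-1}$, which is true for $j=1$. It can then travel only on pulls that start after that time. For $j\le J$, it cannot reach $w_{2j-1}$ before time $k_j$, so by (Z) no later coordinate appears before time $k_j$. For $j=J+1$, the same argument shows that coordinate $2J+2\le2H$ has not appeared by time $k$. ∎

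### C. Proofs of Theorems 3–5

In this section every link is either *open*, with speed $1/r$, or *closed*, with speed 0.

Theorems 3 and 4 use random traces of a common form. There are disjoint *groups* of workers $U_1,\dots,U_n$, none of which contains worker 1. The trace consists of independent, identically distributed *epochs*, each with three stages.

1. For $Mr$ periods, all links are open except those that leave a group.
2. For $r$ periods, called the *hiding stage*, some links from groups to ungrouped workers are open, and all other links are closed.
3. Stage 1 is repeated.

Call an epoch *good* if every group has an outgoing link that stays open throughout the hiding stage, and these links have distinct receivers. A good epoch contains a sweep. In Stage 1, the sender of each such link pulls from the rest of its group. Stage 2 uses these links. In Stage 3, worker 1 pulls from all other ungrouped workers, and then everyone pulls from worker 1.

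Let $Y_{j,\tau}$ be the volume that leaves $U_j$ in epoch $\tau$.

**Lemma 4.** *Suppose that each epoch is good with probability at least $0.95$. Suppose also that the policies of an algorithm are independent of the inputs and satisfy*

$$
\mathbb E\Big[\frac1n\sum_{j=1}^n\min\{1,Y_{j,\tau}\}\Big]\le\phi\quad\text{for all }\tau, \tag{5}
$$

*where $\phi\ge1/M$. Then the algorithm needs $\Omega(1/\phi)$ sweeps for one all-reduce. If it is a zero-respecting training algorithm, it needs $\Omega(H/\phi)$ sweeps.*

*Proof.* For each task, we give a number $R$ and a random input on which the algorithm succeeds within $R$ epochs with probability at most $0.35$. This suffices. By Markov's inequality, at least $R/2$ epochs are good with probability at least $0.9$. Conditioned on this, the success probability is below $1/2$, so some fixed trace and input have the required property.

*All-reduce.* Take independent uniform inputs and $R=\lfloor1/(8\phi)\rfloor$. By (5), some group $j$ has $\mathbb E\sum_{\tau\le R}\min\{1,Y_{j,\tau}\}\le1/8$. With probability at least $3/4$, at most $d/2$ symbols leave $U_j$.

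Fix a trace and random numbers for which this happens, and fix all inputs except that of one worker in $U_j$. If the alphabet has $g\ge2$ symbols, the sum is uniform on $g^d$ values, while the output of worker 1 takes at most $g^{d/2}$ values. The overall success probability is therefore at most $1/4+2^{-d/2}<0.35$.

*Training.* Use the losses from (4), and store coordinate $\ell$ in position $\pi(\ell)$ for a uniformly random permutation $\pi$. Choose $j_1,\dots,j_H$ independently and uniformly from $\{1,\dots,n\}$. Let $w_{2h-2}$ be a fixed member of $U_{j_h}$, and let $w_{2h-1}=1$.

Let $X_\tau$ be the set of pairs $(j,c)$ such that position $c$ is delivered out of $U_j$ in epoch $\tau$. These sets are independent of $\pi$ and of the $j_h$. Resumed transfers add at most one coordinate per link in each epoch. Since $d\ge M^3$ and $\phi\ge1/M$,

$$
\mathbb E|X_\tau|\le nd\phi+M^2\le2nd\phi .
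$$

Put $R=\lfloor H/(400\phi)\rfloor$ and $V=\sum_{\tau\le R}|X_\tau|/(nd)$. Then $\mathbb EV\le H/200$, so $V\le H/25$ with probability at least $7/8$.

By (Z), success requires coordinate $2h-1$ to leave $U_{j_h}$ for every $h\le H$. Let $\tau_h$ be the first epoch in which it does. Coordinate $2h$ then appears at worker 1 and must enter $U_{j_{h+1}}$, which is impossible during the same hiding stage. So $\tau_1<\dots<\tau_H$, and $(j_h,\pi(2h-1))\in X_{\tau_h}$ for all $h$.

Given the earlier pairs, each pair $(j_h,\pi(2h-1))$ is uniform on at least $nd/2$ values. Conditioned on the sets $X_\tau$, the success probability is therefore at most

$$
\sum_{\tau_1<\dots<\tau_H\le R}\ \prod_{h=1}^H\frac{2|X_{\tau_h}|}{nd}\le\frac{(2V)^H}{H!}\le\Big(\frac{2eV}H\Big)^H .
$$

Overall, it is at most $1/8+2e/25<0.35$. ∎

*Proof of Theorem 3.* Take a single group $U_1=A_0=\{2,\dots,M\}$. For $s=1,\dots,r$, let $A_s$ be a uniformly random subset of $A_{s-1}$ of size $\lceil(M-1)^{1-s/r}\rceil$. In period $s$ of the hiding stage, open the links from $A_s$ to worker 1. Since $|A_r|=1$, every epoch is good.

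The policy for period $s$ is chosen before $A_s$ is revealed. The expected volume that worker 1 receives in that period is thus at most

$$
\frac1r\cdot\frac{|A_s|}{|A_{s-1}|}\le\frac2r(M-1)^{-1/r}.
$$

Hence (5) holds with $\phi=2(M-1)^{-1/r}$, and Lemma 4 applies. ∎

*Proof of Theorem 4.* Let $n=\lfloor\sqrt M\rfloor-1$. Take $n$ ungrouped *relays* $u$, and $n$ groups of $n$ workers each. Group $U_j$ has one worker $(j,u)$ for each relay $u$. In the hiding stage, only the links from $(j,u)$ to $u$ can be open.

Put $\eta=(2\ln n/n)^{1/(2r)}$. For each period $s=1,\dots,r$ of the stage, draw independent Bernoulli variables $\xi_s(j,u)$ with mean $\eta^2$ and $c_s(j)$ with mean $\eta$. Group $j$ is *popular* in period $s$ if $c_s(j)=1$. The link from $(j,u)$ to $u$ is open in period $s$ exactly when

$$
\xi_{s'}(j,u)=1\ \text{ for all } s'<s,\qquad\text{and}\qquad \xi_s(j,u)=1\ \text{ or }\ c_s(j)=1 .
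$$

The pairs $(j,u)$ with $\xi_s(j,u)=1$ for all $s$ form a random bipartite graph on $n+n$ vertices with edge probability $2\ln n/n$. Such a graph has a perfect matching with probability tending to 1 [19]. For large $M$, an epoch is therefore good with probability at least $0.95$.

In period $s$, the component of relay $u$ is the star formed by its own open links. Reveal this star to $u$, together with all variables from earlier periods and all random numbers of the algorithm. The pairs $(\xi_s(j,u),c_s(j))$ are independent across $j$. So each open link of $u$ comes from an unpopular group with conditional probability at most $\eta^2/\eta=\eta$. Whatever policy $u$ chooses, the expected volume that it pulls from unpopular groups in this period is at most $\eta/r$.

Summing over relays and periods, the expected volume that leaves groups while they are unpopular is at most $n\eta$. The expected number of groups that are ever popular in the epoch is at most $nr\eta$, and each contributes at most 1 to the sum in (5). Thus (5) holds with $\phi=(r+1)\eta$, and Lemma 4 gives the first claim.

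For the second claim, put $\eta=(2\ln n/n)^{1/2}$, draw only $\xi_1$ and $c_1$, and keep the resulting links open for all $r$ periods. Without a monitor, a relay learns nothing about these variables during the stage beyond its own star. The same calculation gives $\phi=2\eta$. ∎

*Proof of Theorem 5.* Let $h_1,h_2,\dots$ be independent and uniform on $\{2,\dots,M\}$. In epoch $\tau$, open the links into worker 1 for $Mr$ periods, then the links out of worker 1 for $r$ periods, and then the links out of $h_\tau$ for $Mr$ periods. All other links are closed. Each epoch contains a sweep that respects the sender constraint: worker 1 collects from everyone in turn and passes to $h_\tau$, which then serves everyone in turn.

Fix all inputs except that of worker 1. Given the trace and the random numbers, the state of $h_{R+1}$ after $R$ epochs is determined by the following messages: for each $\tau\le R+1$, those that worker 1 sent to $h_\tau$ in epochs $1,\dots,\min\{\tau,R\}$. This follows by induction on $\tau$, since workers other than 1 hear only from worker 1 and from the current $h_\tau$.

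Worker 1 sends total volume at most 1 per epoch, and $h_\tau$ is independent of all policies used before the last stage of epoch $\tau$. The expected total volume of these messages is thus at most

$$
\sum_{\tau=1}^{R+1}\frac{\tau}{M-1}\le\frac{(R+1)^2}{M-1}.
$$

We may assume $M\ge9$ and take $R+1=\lfloor\sqrt{(M-1)/8}\rfloor$, which makes this at most $1/8$. The counting argument in Lemma 4 then shows that, for a uniform input at worker 1, worker $h_{R+1}$ knows the sum with probability less than $0.35$. ∎
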